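# How Far Can Recursion Tighten PAC-Bayes? A Strict Depth Hierarchy and Its Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive PAC-Bayes bounds the loss of a randomized classifier through $T$ sequential prior updates. Deeper recursion has given tighter bounds in experiments, but how tight the bounds can become has remained unknown. We answer this question, up to logarithmic factors, for problems on which withholding data has a cost.

For a high-dimensional mixture of two Gaussians, the best bound of depth $T=1,2,3,4,\dots$ exceeds the best attainable test error by an amount of order $1,\ n^{-1/3},\ n^{-3/8},\ n^{-7/18},\dots$ Thus every additional step improves the exponent. The rates converge to $n^{-2/5}$, and order $\ln\ln n$ steps are necessary and sufficient to reach it. More generally, we find the optimal exponent at every depth as a function of a stability parameter $\beta\in(0,1]$ of the learner. Its limit is $1/(3-\beta)$.

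The lower bounds allow arbitrary data splits, priors, posteriors and coefficients, and any KL-based PAC-Bayes inequality at each step. They hold even on tasks where a non-recursive, distribution-free bound attains $n^{-1/2}$. Sequential prior updates can therefore lose a polynomial factor at every depth.

## 1 Introduction

A data-informed PAC-Bayes prior is built from one part of the sample, and the bound is evaluated on the remainder (Ambroladze et al., 2007). This creates the familiar hold-out trade-off. Suppose that withholding $k$ of the $n$ examples raises the test error by about $k/n$. Estimating the error on those examples costs another $1/\sqrt k$, so the best split gives a bound about $n^{-1/3}$ above the error attainable with all the data.

Recursive PAC-Bayes (RPB) was introduced by Wu et al. (2024) and forms Chapter 3 of Zhang's (2024) thesis. It bounds the loss of a posterior relative to its prior and then treats the prior in the same way, so that data spent on the prior also contribute to the bound. On MNIST the reported bound falls from $0.321$ at depth 2 to $0.158$ at depth 8. We ask whether depth can improve the rate, and where the improvement ends.

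Our main contribution is a pair of matching upper and lower bounds for every depth. For the Gaussian mixture of Section 5 they give the following gaps between the bound and the best attainable test error, up to logarithmic factors.

| Recursion | Smallest possible gap |
|---|---|
| Depth 1, or any depth with half of the data in the last chunk | constant |
| Depth 2, or unrestricted depth with last coefficient $\gamma_T\le 1/2$ | $n^{-1/3}$ |
| Depth 3 | $n^{-3/8}$ |
| Depth 4 | $n^{-7/18}$ |
| Unrestricted depth | $n^{-2/5}$ |

The closest earlier results concern a single PAC-Bayes step. Livni and Moran (2020) show that a data-independent prior cannot certify the learning of thresholds. Foong et al. (2021) study the limits of the generic PAC-Bayes theorem, and compare optimized PAC-Bayes and hold-out bounds numerically. Dziugaite et al. (2021) show that data-dependent priors can beat distribution-dependent ones. Bazinet et al. (2026) and Göring et al. (2026) transfer a bound from one classifier to another through their disagreement, using additional unlabeled data. We know of no earlier separation between recursion depths, or lower bound covering all depths.

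Our upper bound borrows the telescoping idea of multilevel Monte Carlo (Giles, 2008) and PAC-Bayesian chaining (Audibert and Bousquet, 2007). Its split resembles the grids used for batched bandits (Perchet et al., 2016). The lower bounds use Le Cam's perturbation method, and one construction uses secret sharing (Shamir, 1979).

Section 2 defines the class of bounds we study. Sections 3 and 4 give the general upper and lower bounds. Section 5 treats the Gaussian mixture, with proofs in the Appendix, and Section 6 discusses the scope of the results.

## 2 From Recursive PAC-Bayes to recursive certificates

We consider binary classification with labels $\pm1$ and zero-one loss $\ell$. The sample $S$ consists of $n$ i.i.d. examples from $\mathcal D$, and $\mathcal D f$ denotes the mean of $f$ under $\mathcal D$. Expected and empirical losses are $L(h)$ and $\hat L(h,S)$. For a distribution $\rho$ on classifiers, put
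$$u_\rho(x,y)=y\,\mathbb E_\rho[h(x)],\qquad L(\rho)=\mathbb E_\rho[L(h)]=\tfrac12(1-\mathcal Du_\rho).$$
We write $\mathrm{kl}^{-1,+}(p,x)=\max\{p':\mathrm{kl}(p\|p')\le x\}$ and fix a confidence parameter $\delta\le1/20$. We will use the Donsker–Varadhan inequality $\mathbb E_\rho F\le \mathrm{KL}(\rho\|\pi)+\ln\mathbb E_\pi e^F$.

A *task* is a probability distribution over data distributions $\mathcal D$, together with a benchmark loss $R$. Procedures may be tailored to the task, but their bounds must be valid for every data distribution. Probabilities on a task include the draw of $\mathcal D$.

### 2.1 Recursive PAC-Bayes

Split $S$ into consecutive nonempty chunks $S_1,\dots,S_T$ of predetermined sizes. Let $k_t=|S_t|+\dots+|S_T|$ be the size of the $t$-th validation set, so that $n=k_1>\dots>k_T>k_{T+1}=0$. Choose distributions $\pi_0,\dots,\pi_T$, with $\pi_t$ depending only on $S_1,\dots,S_t$, and coefficients $\gamma_t\in[0,1]$ with $\gamma_1=0$. Write $\mathrm{KL}_t=\mathrm{KL}(\pi_t\|\pi_{t-1})$. The bound on $L(\pi_T)$ is $B_T$, where
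$$B_0=0,\qquad B_t=\mathcal E_t+\gamma_tB_{t-1},\tag{1}$$
and $\mathcal E_t$ bounds $L(\pi_t)-\gamma_tL(\pi_{t-1})$.

In Theorem 3.5 of Zhang (2024), the first step is
$$\mathcal E_1=\mathrm{kl}^{-1,+}\Big(\mathbb E_{\pi_1}[\hat L(h,S)],\ \tfrac{\mathrm{KL}_1+\ln(2T\sqrt n/\delta)}{n}\Big).$$
For $t\ge2$, the coefficient $\gamma_t$ is fixed before $S_t$ is seen. An independent $h_i'\sim\pi_{t-1}$ is drawn for each of the last $k_t$ examples. Let $(b_0,b_1,b_2,b_3)=(-\gamma_t,0,1-\gamma_t,1)$. Let $\hat p_j$ be the fraction of these examples with $\ell(h(X_i),Y_i)-\gamma_t\ell(h'_i(X_i),Y_i)\ge b_j$, averaged over $h\sim\pi_t$. Then
$$\mathcal E_t=-\gamma_t+\sum_{j=1}^3(b_j-b_{j-1})\,\mathrm{kl}^{-1,+}(\hat p_j,x_t),\qquad x_t=\frac{\mathrm{KL}_t+\ln(6T\sqrt{k_t}/\delta)}{k_t}.\tag{2}$$
Conditionally on the preceding chunks, each step fails with probability at most $\delta/T$.

### 2.2 Recursive certificates (new)

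Our lower bounds use only two properties of this construction.

**Definition 1.** A *recursive certificate* of depth $T$ is a bound of the form (1), with the split and the distributions $\pi_t$ as above. The numbers $\gamma_t\in[0,1]$ and $\mathcal E_t$ may depend on the whole sample. All of $\pi_t,\gamma_t,\mathcal E_t$ may use an independent random seed. We require the following.

- **Validity.** There are constants $\delta_t$ with $\sum_t\delta_t\le1/20$ such that, for any value of the first $n-k_t$ examples and any distribution $\mathcal D'$ generating the last $k_t$ examples i.i.d.,
$$\mathbb P\big(L_{\mathcal D'}(\pi_t)-\gamma_tL_{\mathcal D'}(\pi_{t-1})>\mathcal E_t\big)\le\delta_t.$$
- **Vacuity at large KL.** For a parameter $\Lambda\ge1$, we have $\mathcal E_t\ge0.9$ whenever $\mathrm{KL}_t>\Lambda n$.

RPB qualifies with $\Lambda=3$, since $\mathrm{kl}^{-1,+}(p,x)\ge1-e^{-x}$ and $1-2e^{-3}>0.9$. So does any valid inequality that adds at least a constant multiple of $\mathrm{KL}_t/k_t$, or of its square root, to the empirical excess loss. The definition also allows selecting $\gamma_t$ on the validation data with a union bound.

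Define the slack and the weight of step $t$ by
$$\Delta_t=\mathcal E_t-L(\pi_t)+\gamma_tL(\pi_{t-1}),\qquad w_t=\prod_{s>t}\gamma_s,$$
and abbreviate $u_t=u_{\pi_t}$. Unrolling (1) gives, for every $0\le r\le T$,
$$B_T-L(\pi_T)=\sum_{t>r}w_t\Delta_t+w_r\big(B_r-L(\pi_r)\big).\tag{3}$$
If all slacks are nonnegative, then $B_t\ge L(\pi_t)\ge0$ for all $t\ge1$, and consequently
$$\mathrm{KL}_r>\Lambda n\quad\Longrightarrow\quad w_r\big(0.9-L(\pi_r)\big)\le B_T-L(\pi_T).\tag{4}$$

## 3 An upper bound for every depth

For a learning algorithm, let $h^{(k)}$ be its output on the first $n-k$ examples.

**Definition 2.** Let $\beta\in(0,1]$. A learner is *$\beta$-regular* on a task, with constant $C_0$, if for all $0\le k<n$,
$$\mathbb E\big|L(h^{(k)})-R\big|\le C_0\Big(\frac kn+\frac1{\sqrt n}\Big),\qquad \mathbb P\big(h^{(k)}(X)\ne h^{(0)}(X)\big)\le C_0\Big(\frac kn\Big)^\beta,$$
where $X$ is a fresh input.

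The exponents in our results are
$$\sigma_1=0,\qquad\sigma_{t+1}=1+\beta\sigma_t,\qquad a_T=\frac{\sigma_T}{1+2\sigma_T}.$$
They increase strictly from $a_1=0$ and $a_2=1/3$ to $a_\infty=1/(3-\beta)$.

**Theorem 1 (Upper bound).** *Let $n\ge4$ and $T\ge2$. Suppose that a $\beta$-regular learner takes values in a finite set $\mathcal H$, and put $\lambda=\ln\big(n\ln(3|\mathcal H|)/\delta\big)$. Then some RPB bound $B$ of depth at most $T$ satisfies*
$$\mathbb E|B-R|\le C\,T\lambda\,n^{-a_T},$$
*where $C$ depends only on $C_0$.*

*Proof.* Put $\theta=n^{-1/(1+2\sigma_T)}$ and $k_t=\lceil n\theta^{\sigma_t}\rceil$. Then
$$\frac{k_t}n\ge\frac\theta2\Big(\frac{k_{t-1}}n\Big)^\beta,\qquad n\theta=n^{2a_T},\qquad k_T=\lceil n^{1-a_T}\rceil<n.\tag{5}$$
Delete repeated values, which preserves the first inequality, and let $T'\le T$ be the resulting depth.

Set $h_t=h^{(k_t)}$ for $2\le t\le T'$, with $h_1=h_2$ and $h_{T'+1}=h_{T'}$. Let $\pi_0$ be uniform on $\mathcal H$, and let $[h]$ denote a point mass. With $\alpha=1/(n\ln(3|\mathcal H|))$, take
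$$\pi_t=(1-2\alpha)[h_t]+\alpha[h_{t+1}]+\alpha\pi_0,\qquad\gamma_2=0,\qquad\gamma_t=1\ \ (t\ge3).$$
Then $\pi_t$ depends only on $S_1,\dots,S_t$. For $t\ge2$, the prior $\pi_{t-1}$ gives mass at least $\alpha$ to $h_t$ and at least $\alpha/|\mathcal H|$ to every classifier. Therefore
$$\mathrm{KL}_t\le\mathbb E_{\pi_t}\Big[\ln\frac1{\pi_{t-1}(h)}\Big]\le\ln\frac1\alpha+2\alpha\ln|\mathcal H|,$$
and $x_t\le C\lambda/k_t$.

For $p'\ge p$ we have $\mathrm{kl}(p\|p')\ge(p'-p)^2/(2\min\{p',1-p\})$, which gives
$$0\le\mathrm{kl}^{-1,+}(p,x)-p\le\sqrt{2\min\{p,1-p\}\,x}+2x.\tag{6}$$
For $t\ge3$, let $\hat p_\pm$ be the empirical frequencies of excess loss $\pm1$, averaged over $\pi_t$. Equation (2) becomes
$$\mathcal E_t=-1+\mathrm{kl}^{-1,+}(1-\hat p_-,x_t)+\mathrm{kl}^{-1,+}(\hat p_+,x_t).$$
By (6), this is within $2\sqrt{(\hat p_++\hat p_-)x_t}+4x_t$ of $\hat p_+-\hat p_-$.

Replacing $\pi_t$ and $\pi_{t-1}$ by $[h_t]$ and $[h_{t-1}]$ changes each of $\hat p_\pm$ by at most $4\alpha$ in expected absolute value. After this replacement, and given $\mathcal D$ and the first $n-k_t$ examples, $\hat p_+-\hat p_-$ is an average of $k_t$ i.i.d. variables. Their mean is $L(h_t)-L(h_{t-1})$. Their second moment, which is also the mean of $\hat p_++\hat p_-$, is the disagreement probability of $h_t$ and $h_{t-1}$. Its expectation is at most $2C_0(k_{t-1}/n)^\beta$. By Jensen's inequality and (5),
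$$\mathbb E\big|\mathcal E_t-L(h_t)+L(h_{t-1})\big|\le C\sqrt{\frac{\lambda(k_{t-1}/n)^\beta}{k_t}}+\frac{C\lambda}{k_t}\le C\lambda n^{-a_T}.$$
For $t=2$, equation (2) is a single kl bound on the loss of $\pi_2$. The same calculation, with second moment at most one, gives $\mathbb E|\mathcal E_2-L(h_2)|\le C\lambda n^{-a_T}$.

Since $B=\sum_{t=2}^{T'}\mathcal E_t$, the losses telescope to $L(h_{T'})$. Finally, $\mathbb E|L(h_{T'})-R|\le Cn^{-a_T}$ by regularity and (5). ∎

**Discussion**

- Regularity affects only tightness. The bound is the unmodified RPB bound, and it is valid for every distribution.
- Each $\pi_t$ predicts like the current classifier and reserves a small mass for the next one. This lets it serve as both reference and prior, at a cost that is doubly logarithmic in $|\mathcal H|$.
- The chunks shrink. For $\beta=1/2$ and $T=3$, the validation sizes are $n$, $n^{3/4}$ and $n^{5/8}$.

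## 4 A matching lower bound

**Theorem 2 (Lower bound).** *Fix $\beta\in(0,1]$. There is $c>0$ such that for every sufficiently large $n$ there is a task with the following properties. Its benchmark $R$ is the Bayes error of each of its distributions.*

*(a) It has a $\beta$-regular learner with $C_0=3$ and $\ln|\mathcal H|\le n^5$.*

*(b) For every $T$, every recursive certificate of depth $T$ with $\Lambda\le n$ satisfies*
$$\mathbb P\big(B_T>R+c\,n^{-a_T}\big)\ge\tfrac12.$$

*(c) There are a classifier $\hat h$ and a bound $B$, both computed from $S$, such that $\mathbb P(L(\hat h)>B)\le\delta$ for every distribution, and $\mathbb E|B-R|\le5/\sqrt{n\delta}$ on the task.*

In (b) the certificate may use arbitrary classifiers, not only those in $\mathcal H$. The proof shows that a tight certificate needs validation sets at many scales, and then counts the scales.

### 4.1 Counting scales

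**Lemma 3.** *Let $n\ge2$, $q\ge1$, $C_1\ge1$ and $c_1>0$. Put $c=\min\{\sqrt{c_1},1/(3C_1)\}$ and $\varepsilon=c(nq)^{-a_T}$. No split of depth $T$ has the following property: for every integer $K\in[C_1\varepsilon n,n/2]$ there is a step $t$ with*
$$\frac{c_1(K/n)^\beta}{q\varepsilon^2}\le k_t<K.\tag{7}$$

*Proof.* Let $\theta=(nq)^{-1/(1+2\sigma_T)}=c^2/(nq\varepsilon^2)$. Then (7) implies $k_t/n\ge\theta(K/n)^\beta$.

Start from $K^{(1)}=\lfloor n/2\rfloor$, and let $K^{(i+1)}$ be a validation size supplied by (7) for $K=K^{(i)}$. By induction, $K^{(i)}/n\ge\theta^{\sigma_i}/3$. For $i\le T$ this is at least $\theta^{\sigma_T}/3=\varepsilon/(3c)\ge C_1\varepsilon$, so the construction can be continued. We obtain $T$ distinct validation sizes $K^{(2)},\dots,K^{(T+1)}$ below $n$. The split has only $T-1$. ∎

### 4.2 The task

Let $M=n^4$, and identify the field $\mathbb F$ of size $2^M$ with $\{\pm1\}^M$. For $1\le j\le J=\lfloor\log_2n\rfloor-2$, put
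$$K_j=\lfloor n2^{-j}\rfloor\ge4,\qquad p_j=(2^\beta-1)2^{-j\beta},\qquad m_j=2^{-j(1-\beta)-1}.$$
Draw independent uniform polynomials $f_j$ over $\mathbb F$ of degree less than $n-K_j$. Let $s_j=f_j(0)\in\{\pm1\}^M$.

Given these polynomials, an input is
$$X=\big(j,i,\zeta,f_1(\zeta),\dots,f_J(\zeta)\big).$$
Here $j,i,\zeta$ are independent, $i$ is uniform on $\{1,\dots,M\}$, and $\zeta$ is uniform on $\mathbb F\setminus\{0\}$. The *region* $j\ge1$ has probability $p_j$, and on it $\mathbb E[Y\mid X]=m_js_{j,i}$. The remaining probability goes to region $0$, where the label is a fair coin.

Let $\mathrm{corr}_j(\rho)$ be the mean of $s_{j,i}\,\mathbb E_\rho[h(X)]$ conditional on region $j$. With $R=\frac12(1-\sum_jp_jm_j)$,
$$L(\rho)=R+\tfrac12\sum_jp_jm_j\big(1-\mathrm{corr}_j(\rho)\big)\in[R,\tfrac34].\tag{8}$$

*Proof of Theorem 2(a).* If the learner has $n-K_j$ distinct evaluation points, it interpolates $f_j$ and predicts $s_{j,i}$ on region $j$. Elsewhere it predicts $+1$. It has at most $2^{JM}$ possible outputs.

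Except with probability $n^22^{-M}$, all evaluation points are distinct. In that case $h^{(0)}$ is Bayes optimal, and $h^{(k)}$ differs from it only on regions with $2^{-j}<k/n$. Over those regions, $\sum p_j\le2(k/n)^\beta$ and $\sum p_jm_j\le k/n$. ∎

### 4.3 Every scale needs a validation set

*Proof of Theorem 2(b).* Suppose that $\mathbb P(B_T\le R+\varepsilon)\ge1/2$, where $\varepsilon\ge1/n$. We verify (7) with $q=1$, $C_1=100/(2^\beta-1)$ and a constant $c_1$ depending only on $\beta$. Lemma 3 then proves the claim.

Fix $K\in[C_1\varepsilon n,n/2]$, and choose the region $j$ with $K/4<n2^{-j}\le K/2$. Then
$$\varepsilon\le\tfrac1{200},\qquad p_jm_j\ge12\varepsilon,\qquad p_j\ge24\varepsilon,\qquad p_j\ge(2^\beta-1)\Big(\frac K{4n}\Big)^\beta.$$
Let $r$ be the last step with $k_r\ge K$.

*Step $r$ cannot learn $s_j$ cheaply.* Let $\mathcal G$ consist of the seed and the first $n-K$ examples. It determines $\pi_{r-1}$. Fix a classifier $h$ and a nonzero point $\zeta$. Condition on $\mathcal G$, on the other polynomials, on $f_j(\zeta)$, and on the at most $n$ entries of $s_j$ indexed by the observed examples.

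Any $n-K_j$ values of $f_j$ at distinct points are independent and uniform, and $n-K+2\le n-K_j$. Hence the remaining entries of $s_j$ are independent fair signs. Hoeffding's lemma for the average over $i$, followed by Jensen's inequality for the average over $\zeta$, gives
$$\mathbb E\big[e^{n^3\mathrm{corr}_j(h)}\mid\mathcal G\big]\le\exp\Big(\frac{n^4}M+\frac{n^6}{2M}\Big)=e^{1+n^2/2}.$$
Average over $h\sim\pi_{r-1}$, and apply the Markov and Donsker–Varadhan inequalities. With probability at least $0.99$,
$$n^3\,\mathrm{corr}_j(\pi_r)\le\mathrm{KL}_r+1+n^2/2+\ln100.\tag{9}$$

*The later steps must learn it.* Suppose that (9) holds, all slacks are nonnegative, and $B_T\le R+\varepsilon$. This event has probability at least $0.44$. By (8), we have $B_T-L(\pi_T)\le\varepsilon$ and $\mathrm{corr}_j(\pi_T)\ge1/2$.

If $\mathrm{KL}_r\le\Lambda n\le n^2$, then (9) gives $\mathrm{corr}_j(\pi_r)\le1/4$. Otherwise, (4) and (8) give $w_r\le\varepsilon/0.15\le1/4$. In both cases,
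$$\mathrm{corr}_j(\pi_T)-w_r\,\mathrm{corr}_j(\pi_r)\ge\tfrac14.\tag{10}$$
In particular $r<T$, so $k=k_{r+1}<K$ is a validation size.

*The later steps pay for it.* Define
$$\psi=\mathbf 1(\text{region }j)\,(ys_{j,i}-m_j),\qquad\eta=\min\Big\{\frac12,\frac1{10\sqrt{kp_j}}\Big\},\qquad\mathcal D'=(1-\eta\psi)\mathcal D.$$
Since $\mathcal D\psi=0$ and $|\psi|\le3/2$, this is a probability distribution. Direct calculation gives $\mathcal D\psi^2\le p_j$ and
$$L_{\mathcal D'}(\rho)=L(\rho)+\tfrac\eta2\,p_j(1-m_j^2)\,\mathrm{corr}_j(\rho).$$
If the last $k$ examples were drawn from $\mathcal D'$, all steps $t>r$ would hold for $\mathcal D'$ with probability at least $0.95$. By the $\chi^2$ bound, this changes the law of the sample by at most $\frac12\sqrt{(1+\eta^2p_j)^k-1}<0.06$ in total variation. So under the actual law these steps hold for $\mathcal D'$ with probability at least $0.89$.

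This event meets the preceding one. On their intersection, multiply the inequalities for $\mathcal D'$ by $w_t$ and sum over $t>r$. The correlations telescope, and (3) and (10) give
$$\varepsilon\ge\sum_{t>r}w_t\Delta_t\ge\frac\eta2\,p_j\cdot\frac34\cdot\frac14=\frac{3\eta p_j}{32}.$$
The case $\eta=1/2$ is excluded by $p_j\ge24\varepsilon$. Hence $k\ge(3/320)^2p_j/\varepsilon^2$, which proves (7). ∎

### 4.4 A tighter bound without recursion

The remaining part uses the second-moment argument of Rogers and Wagner (1978).

*Proof of Theorem 2(c).* Let $G_m$ be the event that the first $m$ inputs have distinct evaluation points and, for every $j$, their $j$-th values fit a polynomial of degree less than $n-K_j$. Let $\hat h=h^{(0)}$. Set $B=\hat L(\hat h,S)+\sqrt{5/(n\delta)}$ on $G_n$, and $B=1$ otherwise.

Fix any distribution on this input and label space, and let $m\in\{n-1,n\}$. If $m$ examples violate the condition defining $G_m$, then at most two of them can repair it by being deleted:

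- If an evaluation point repeats, the deleted example must belong to that pair.
- If none repeats, two different repairs would give polynomials agreeing at $m-2\ge n-K_j$ points. They would coincide and fit all $m$ examples, a contradiction.

By exchangeability, $\mathbb P(G_{m-1}\setminus G_m)\le2/m$.

Put $e_i(h)=L(h)-\ell(h(X_i),Y_i)$. Independence gives $\mathbb E[\mathbf 1_{G_{n-2}}e_{n-1}(h^{(2)})e_n(h^{(2)})]=0$. On $G_n$ we have $\hat h=h^{(2)}$, so
$$\mathbb E[\mathbf 1_{G_n}e_{n-1}(\hat h)e_n(\hat h)]\le\mathbb P(G_{n-2}\setminus G_n)\le\frac4{n-1}.$$
On $G_n$ the classifier $\hat h$ does not depend on the order of the examples. Expanding the square therefore gives
$$\mathbb E\big[\mathbf 1_{G_n}(L(\hat h)-\hat L(\hat h,S))^2\big]\le5/n,$$
and Markov's inequality proves validity. On the task, $\mathbb P(G_n^c)\le n^22^{-M}$ and $L(\hat h)=R$ on $G_n$. The same moment bound then gives the claim about $\mathbb E|B-R|$. ∎

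**Discussion**

- Theorems 1 and 2 identify $a_T$ as the optimal exponent. For fixed $T$, RPB of depth $T+1$ beats every recursive certificate of depth $T$ by a power of $n$.
- For $\beta<1$ we have $a_\infty-a_T=\Theta(\beta^T)$. Hence depth $\Theta(\ln\ln n)$ is necessary and sufficient to come within logarithmic factors of $n^{-1/(3-\beta)}$.
- For $\beta<1$, every depth is polynomially worse than the bound in part (c). For $\beta=1$, depth $O(\ln n)$ attains $n^{-1/2}$ up to logarithmic factors.

## 5 The hierarchy in a Gaussian mixture

The task of Section 4 was designed to be hard. The same hierarchy appears in a standard model. Draw
$$\mu\sim\mathcal N(0,\nu I_d),\qquad\nu=(nd)^{-1/2}.$$
Given $\mu$, let $Y$ be a fair sign and $X=Y(\mu+g)$, with independent $g\sim\mathcal N(0,I_d)$. Let $R$ be the smallest expected test error of any learner given $n$ examples. The choice of $\nu$ keeps $R$ away from $0$ and $1/2$. In this section $\beta=1/2$, so
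$$a_T=\frac{2^T-2}{5\cdot2^{T-1}-4}=0,\ \frac13,\ \frac38,\ \frac7{18},\ \dots\ \longrightarrow\ \frac25.$$

**Theorem 4 (Gaussian mixture).** *There are absolute constants $C,c>0$ such that the following holds for sufficiently large $n$.*

*(a) If $d\ge4n$ and $T\ge2$, some RPB bound $B$ of depth at most $T$ has $\mathbb E|B-R|\le CT\ln(d/\delta)\,n^{-a_T}$.*

*(b) Consider any recursive certificate of depth $T$, and suppose that $d\ge C\Lambda Tn$. Each of the following inequalities holds with probability at least $1/2$:*

1. *$B_T>R+c\,(n\ln(2T))^{-a_T}$;*
2. *$B_T>R+c\,k_T/n$, provided that $k_T\ge n^{2/3}$;*
3. *$B_T>R+c\,(n\ln(2T))^{-1/3}$, provided that $\gamma_T\le0.99$ always.*

**Discussion**

- For fixed $T$ and $\Lambda$, the dimension need only be proportional to $n$. A dimension of order $\Lambda n^2$ covers all depths at once.
- The experiments of Zhang (2024) use $k_T=n/2$ and $\gamma_t=1/2$. On this task, the first choice forces a constant gap. The second alone rules out any improvement on the hold-out exponent.
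- The proof needs a new ingredient. What the last examples add to the optimal classifier is mostly their own sampling noise, so a single data-independent perturbation no longer suffices. We perturb each step in the direction of the noise revealed before it.

## 6 Discussion

Recursion improves the rate of PAC-Bayes bounds at every step, and the gains have a precise limit. On the tasks studied here, RPB with the right split and coefficients has the optimal exponent among all recursive certificates. A sharper KL-based inequality at each step cannot change that exponent.

These results leave the validity of RPB untouched, including its preservation of confidence information on the prior. They show that this preservation does not make the bound as tight as the data permit. To pass the limit, a method must leave Definition 1, for example by letting priors depend on their validation data. Our results concern asymptotic rates, and they do not predict the best split for a particular dataset.

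## 7 Appendix: proof of Theorem 4

Constants $C,c$ are absolute and may change between occurrences. An event is *likely* if its probability is at least $0.99$. Put $q=\log_2(20T)$.

### 7.1 Perturbing all steps at once

**Lemma 5.** *For each $t$, let $\varphi_t$ be a function of an example, determined by $\mathcal D$ and the first $n-k_t$ examples. Suppose that $\mathcal D\varphi_t=0$, $|\varphi_t|\le1/q$ and $k_t\mathcal D\varphi_t^2\le1/(4q)$. Then, with probability at least $3/4$, all steps satisfy*
$$\Delta_t\ge\max\big\{0,\ \tfrac12\mathcal D[\varphi_t(u_t-\gamma_tu_{t-1})]\big\}.$$

*Proof.* The second lower bound says that step $t$ holds for the distribution $(1-\varphi_t)\mathcal D$. Condition on $\mathcal D$ and the first $n-k_t$ examples. By validity and Hölder's inequality, its failure probability under $\mathcal D$ is at most
$$\delta_t^{1-1/q}\big(\mathcal D(1-\varphi_t)^{1-q}\big)^{k_t/q}.$$
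On $|x|\le1/q$, the second derivative of $(1-x)^{1-q}$ is at most $4q^2$. So the second factor is at most $\exp(2qk_t\mathcal D\varphi_t^2)<2$. By concavity, $\sum_t\delta_t^{1-1/q}\le(20T)^{1/q}/20=1/10$. These failures thus have total probability at most $1/5$. Some slack is negative with probability at most $1/20$. ∎

### 7.2 The posterior and the upper bound

Write $z=yx=\mu+g$, and $z_i=\mu+g_i$ for the sample. All perturbations below depend only on $z$. We may therefore average $u_\rho$ over the label and use the odd function $u_\rho(z)=\frac12\mathbb E_\rho[h(z)-h(-z)]$.

Let $W=\sum_iz_i$, $\tau^2=\nu/(1+n\nu)$ and $\hat\mu=\tau^2W$. Given $S$, the law of $\mu$ is $\mathcal N(\hat\mu,\tau^2I_d)$, and a fresh $z$ has law $Q=\mathcal N(\hat\mu,(1+\tau^2)I_d)$. Put $u^*(z)=\mathrm{sign}\langle W,z\rangle$ and $\kappa=|\hat\mu|/\sqrt{1+\tau^2}$. Then
$$\kappa^2\sim\frac{\chi_d^2}{d\,(1+(n+1)\nu)}.$$
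For $d\ge4n$, it follows that $\kappa\in[0.6,1.1]$ except with probability $C/d$.

Let $\rho$ be computed from the sample and the seed, and put $\bar L(\rho)=\frac12(1-Qu_\rho)$. Under $Q$, the variable $\Gamma=\langle\hat\mu,z\rangle/(1+\tau^2)$ has law $\mathcal N(\kappa^2,\kappa^2)$. The ratio of the densities of $Q$ at $z$ and $-z$ is $e^{2\Gamma}$. With $\Phi$ the standard normal distribution function, pairing $z$ with $-z$ gives
$$\bar L(\rho)-\Phi(-\kappa)=\tfrac12\,Q\big[|u^*-u_\rho|\tanh|\Gamma|\big].$$
Applying this to $\pm u_\rho$ shows that $\Phi(-\kappa)\le\bar L(\rho)\le\Phi(\kappa)$ and $R=\mathbb E\,\Phi(-\kappa)$. Splitting the expectation at $|\Gamma|=\sqrt{\bar L(\rho)-\Phi(-\kappa)}$ gives
$$Q|u^*-u_\rho|\le C\sqrt{\bar L(\rho)-\Phi(-\kappa)}\qquad\text{when }\kappa\ge0.6.\tag{11}$$

By the Gaussian Poincaré inequality, a 1-Lipschitz function of a Gaussian vector with covariance $\tau^2I_d$ has variance at most $\tau^2$. The loss $L(\rho)$ is 1-Lipschitz in $\mu$, since two unit-covariance Gaussians are within half the distance of their means in total variation. Applying the same inequality to the norm that defines $\kappa$, we obtain
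$$\mathbb E\big(L(\rho)-\bar L(\rho)\big)^2\le\frac1n,\qquad\mathbb E\big(\Phi(-\kappa)-R\big)^2\le\frac1n.\tag{12}$$

*Proof of Theorem 4(a).* Fix an $n^{-1/2}$-net of the unit sphere with at most $(3\sqrt n)^d$ points. Let $h^{(k)}$ be the linear classifier whose normal is the net point nearest to the direction of $\sum_{i\le n-k}z_i$.

The analogue $\kappa_m$ of $\kappa$ for $m$ examples satisfies $\kappa_m^2\sim(m/n)\chi_d^2/(d(1+(m+1)\nu))$. It therefore stochastically dominates $(m/n)\kappa$. Rounding to the net multiplies the argument of $\Phi$ by at least $1-1/(2n)$. Hence $\mathbb EL(h^{(k)})\le R+(k+1)/n$. By (11) and (12),
$$\mathbb E\,\mathcal D|u^*-u_{h^{(k)}}|\le C\sqrt{\frac{k+1}n},\qquad\mathbb E|L(h^{(k)})-R|\le\frac{k+1}n+\frac2{\sqrt n}.\tag{13}$$
The learner is thus $\frac12$-regular, and Theorem 1 applies. ∎

### 7.3 The required scales

**Lemma 6.** *There are absolute constants $C_1,C_2,c_1$ such that the following holds for large $n$. Suppose that $d\ge C_2\Lambda Tn$, $\varepsilon\ge n^{-0.45}$ and $\mathbb P(B_T\le R+\varepsilon)\ge1/2$. Then for every integer $K\in[C_1\varepsilon n,n/2]$, some step $t\le T$ has $k_t<K$. If also $\varepsilon\le n^{-1/4}$, the largest such $k_t$ is at least $c_1\sqrt{K/n}/(q\varepsilon^2)$.*

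*Proof.* The constants $C,c$ below do not depend on $C_1,C_2$, which we take sufficiently large. We work on the intersection of $\{B_T\le R+\varepsilon\}$, the event of Lemma 5 for the functions defined in Step 5, and fewer than twenty likely events. This intersection has positive probability.

Put $\omega=\sqrt{K/n}$, so that $\omega\ge\sqrt{C_1\varepsilon}$ and $\varepsilon\le1/(2C_1)$. Let $e_0$ be the direction of $\sum_{i\le n-K}z_i$, and let $P$ be the orthogonal projection onto $e_0^\perp$. Define a slab around the old decision boundary, and the noise revealed before step $t$, by
$$I(z)=\mathbf 1\big(|\langle e_0,z\rangle|\le\omega\big),\qquad p=\mathcal DI,\qquad\xi_t=P\sum_{n-K<i\le n-k_t}g_i.$$
Write $\xi=\xi_{T+1}$ and $N=\sqrt{Kd}$. For a function $u$ with $|u|\le1$, define the vector $v(u)=\mathcal D[u\,I\,Pg]$. Since $I$ is independent of $Pg$, we have $|v(u)|\le p$. Put $v_t=v(u_t)$.

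We always have $p\le\omega$. The posterior after $n-K$ examples gives $\mathbb E\langle e_0,\mu\rangle^2\le2$, so $p\ge c\omega$ is likely. The Chebyshev, Markov and Doob inequalities show that each of the following is also likely, for an absolute constant $C_3$:
$$|\xi|\ge\tfrac N2,\quad\max_t|\xi_t|\le C_3N,\quad|\mu|^2\le C\sqrt{d/n},\quad|\langle\xi,\mu\rangle|\le C\sqrt K|\mu|,\quad|W|\le C\sqrt{nd}.$$

*Step 1: the optimal classifier follows $\xi$ on the slab.* We have $PW=\xi+KP\mu$. For large $C_2$,
$$K|\mu|\le CN(n/d)^{1/4}\le|\xi|/2.$$
Hence $|PW|\ge N/4$ and $\langle PW,\xi\rangle/|PW|\ge|\xi|/3$.

Write $\langle W,z\rangle=b+\langle PW,g\rangle$, where $b=\langle W,e_0\rangle\langle e_0,z\rangle+\langle PW,\mu\rangle$ is independent of $Pg$. On the slab,
$$|b|\le|W|\omega+K|\mu|^2+|\langle\xi,\mu\rangle|\le CN.$$
Integrating over $Pg$ gives $v(u^*)=2\,\mathcal D\big[I\,\Phi'(b/|PW|)\big]\,PW/|PW|$. Therefore $\langle v(u^*),\xi\rangle\ge cpN$.

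*Step 2: so does the final posterior.* We have $L(\pi_T)\le B_T\le R+\varepsilon$. Both deviations in (12) are likely at most $10/\sqrt n\le\varepsilon/2$. It is also likely that $\kappa\in[0.6,1.1]$ and, by the conditional Markov inequality, that $\mathcal D|u^*-u_T|\le100\,Q|u^*-u_T|$. Using (11),
$$B_T-L(\pi_T)\le2\varepsilon,\qquad\mathcal D|u^*-u_T|\le C\sqrt\varepsilon.\tag{14}$$
By Cauchy–Schwarz,
$$|\langle v_T-v(u^*),\xi\rangle|\le C\varepsilon^{1/4}\sqrt p\,|\xi|\le CC_1^{-1/4}pN.$$
For large $C_1$, Step 1 now gives $\langle v_T,\xi\rangle\ge cpN$.

*Step 3: a step with moderate KL cannot follow the noise in its own chunk.* Let $j_t$ be the number of examples of $S_t$ among the last $K$, so that $\sum_tj_t=K$. Suppose that $j_t>0$. Condition on $\mu$, the seed and the first $\max\{n-K,n-k_t\}$ examples. This fixes $I$, $P$ and $\pi_{t-1}$, while $\xi_{t+1}-\xi_t\sim\mathcal N(0,j_tP)$.

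For each fixed $h$, the variable
$$Z(h)=\frac{\langle v(u_h),\xi_{t+1}-\xi_t\rangle}{p\sqrt{j_t}}$$
is a centered Gaussian with variance at most one, so $\mathbb Ee^{Z(h)^2/4}\le\sqrt2$. The Jensen and Donsker–Varadhan inequalities give
$$(\mathbb E_{\pi_t}Z)^2\le4\,\mathrm{KL}_t+4\ln\mathbb E_{\pi_{t-1}}e^{Z^2/4}.$$
The last term is nonnegative and has expectation at most $2$. Hence $\mathbb E[\mathbf 1(\mathrm{KL}_t\le\Lambda n)\,|\mathbb E_{\pi_t}Z|]\le\sqrt{6\Lambda n}$. Since $\sum_t\sqrt{j_t}\le\sqrt{TK}$, it is likely that
$$\sum_{t:\,\mathrm{KL}_t\le\Lambda n}|\langle v_t,\xi_{t+1}-\xi_t\rangle|\le Cp\sqrt{\Lambda nTK}\le CC_2^{-1/2}pN.\tag{15}$$

*Step 4: summation by parts.* Let $r$ be the last step with $\mathrm{KL}_r>\Lambda n$. If there is none, put $r=0$ and recall that $w_0=0$. The distribution $\pi_r$ is computed from the sample and the seed, so by (12) it is likely that $L(\pi_r)\le\Phi(1.1)+10/\sqrt n\le0.87$. Then (4) and (14) give $w_r\le70\varepsilon$.

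Using $w_t\gamma_t=w_{t-1}$,
$$\sum_{t=r+1}^Tw_t\langle v_t-\gamma_tv_{t-1},\xi_t\rangle=\langle v_T,\xi\rangle-w_r\langle v_r,\xi_{r+1}\rangle-\sum_{t=r+1}^Tw_t\langle v_t,\xi_{t+1}-\xi_t\rangle.$$
The first term on the right is at least $cpN$. The second is at most $CpN/C_1$ in absolute value, and (15) bounds the third. For large $C_1,C_2$,
$$\sum_{t=r+1}^Tw_t\langle v_t-\gamma_tv_{t-1},\xi_t\rangle\ge cpN.\tag{16}$$
Since $\xi_t=0$ whenever $k_t\ge K$, some step has $k_t<K$.

*Step 5: the perturbations.* Set $\varphi_t=0$ if $k_t\ge K$ or $|\xi_t|>C_3N$. In particular, all $\varphi_t$ vanish if no validation size is below $K$. Otherwise let $k$ be the largest such size, and put
$$\psi_t=\frac{I\,\langle\xi_t,g\rangle}N,\qquad\eta=\min\Big\{\frac1{\ln^2n},\ \frac1{2C_3\sqrt{qk\omega}}\Big\}.$$
For the remaining steps, let $\varphi_t$ be $\eta\psi_t$ clipped to $[-1/q,1/q]$. It is determined by $\mu$ and the first $n-k_t$ examples. It has mean zero by symmetry, and $k_t\mathcal D\varphi_t^2\le k\eta^2C_3^2\omega\le1/(4q)$. Thus Lemma 5 applies.

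On the slab, $\psi_t$ is Gaussian with variance at most $C_3^2$. Since $T\le n$, it is clipped at level $1/(q\eta)\ge c\ln n$. So $\mathcal D|\varphi_t-\eta\psi_t|\le\eta p/n^2$ for large $n$. Also $\mathcal D[\psi_tu]=\langle v(u),\xi_t\rangle/N$. Combining Lemma 5 with (3), (14) and (16),
$$2\varepsilon\ge\sum_{t>r}w_t\Delta_t\ge\frac\eta2\Big(cp-\frac{2Tp}{n^2}\Big)\ge c\,\eta\,\omega.$$
If $\varepsilon\le n^{-1/4}$, the case $\eta=1/\ln^2n$ is impossible, because $\omega\ge\sqrt\varepsilon$. The other case gives $k\ge c_1\omega/(q\varepsilon^2)$. ∎

### 7.4 Proof of Theorem 4(b)

For inequality 2, take $K=\min\{k_T,\lfloor n/2\rfloor\}\ge k_T/3$ and $\varepsilon=K/(C_1n)$. No validation size is below $K$, so Lemma 6 gives $\mathbb P(B_T\le R+\varepsilon)<1/2$. This also proves inequality 1 for $T=1$.

For $T\ge2$, the value $\varepsilon=c(nq)^{-a_T}$ of Lemma 3 lies in $[n^{-0.45},n^{-1/4}]$ for large $n$. Lemmas 3 and 6 give inequality 1, since $q\le C\ln(2T)$.

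For inequality 3, suppose that $\mathbb P(B_T\le R+\varepsilon)\ge1/2$ with $\varepsilon\in[n^{-0.45},n^{-1/4}]$. By Lemma 6, $k_T<K=\lceil C_1\varepsilon n\rceil$. Let $u^\circ=u_{h^{(k_T)}}$, which takes values $\pm1$, and put $m=\mathcal Du^\circ$ and $\psi=(u^\circ-m)/2$. Then
$$\mathcal D[\psi u^\circ]=\mathcal D|\psi|=\frac{1-m^2}2.$$
Apply Lemma 5 with $\varphi_T=\psi/(2\sqrt{qK})$ and $\varphi_t=0$ for $t<T$. Intersect its event with $\{B_T\le R+\varepsilon\}$, the likely events of Step 2, and the likely event $\mathcal D|u^*-u^\circ|\le C\sqrt{K/n}$ supplied by (13).

On this intersection, $\mathcal D|u_T-u^\circ|=o(1)$ and $L(\pi_T)=\Phi(-\kappa)+o(1)$. Hence $|m|\le0.8$, and
$$2\varepsilon\ge\Delta_T\ge\frac1{4\sqrt{qK}}\Big((1-\gamma_T)\frac{1-m^2}2-o(1)\Big)\ge\frac c{\sqrt{q\varepsilon n}}.$$
Thus $\varepsilon\ge c(nq)^{-1/3}$. Taking $\varepsilon$ to be a smaller multiple of $(nq)^{-1/3}$ proves the claim. ∎
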